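\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\def\diag{\mathop{\rm diag}}
\def\sgn{\mathop{\rm sgn}}
\def\A{{\mathcal A}}
\def\B{{\mathcal B}}
\def\I{{\mathcal I}}
\def\R{\mathbb{R}}
\def\Rr{\mathbb{R}^{n}}
\def\Sol{{\rm SOL}(\A,\B,{\bf q})}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\q{{\bf q}}
\def\p{{\bf p}}
\def\e{{\bf e}}
\def\w{{\bf w}}
\def\bu{{\bf u}}
\def\bv{{\bf v}}
\def\ba{{\bf a}}
\def\bb{{\bf b}}
\def\bc{{\bf c}}
\def\0{{\bf 0}}
\def\xm{{\bf x}^{m-1}}
\def\ym{{\bf y}^{m-1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\begin{center}\large{\bf Existence and Multiplicity of Solutions to the Horizontal Tensor Complementarity Problem}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
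\end{center}

\begin{abstract}
Yadav, Sharma and Palpandi proved that the horizontal tensor complementarity problem (HTCP) of an even order ${\bf P}$ tensor pair always has a nonempty compact solution set. We obtain this conclusion under a strictly weaker hypothesis, which applies in every order, and we determine exactly which closed coordinatewise weakenings of the ${\bf P}$ property guarantee solvability. We also strengthen the conclusion: for almost every right-hand side, the number of solutions is odd and is at least the absolute value of an explicit degree. For ${\bf P}$ pairs of even order $m$ and dimension $n$, we show that the largest value of this degree is $m-1$ when $n=3$, and $(m-1)^{n-o(n)}$ as $n\to\infty$. For ${\bf P}$ pairs of odd order the degree is always zero.
\end{abstract}

\section{Introduction}
Let $\A,\B$ be real tensors of order $m\geq2$ and dimension $n$, and let $\q\in\Rr$. The horizontal tensor complementarity problem HTCP$(\A,\B,\q)$ asks for $(\x,\y)\in\Rr\times\Rr$ with
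\begin{equation}\label{htcp}
\begin{aligned}
\x\wedge\y&=\0,\\
\A\xm-\B\ym&=\q.
\end{aligned}
\end{equation}
It was introduced by Yadav, Sharma and Palpandi \cite{ysp} as a common extension of the horizontal linear complementarity problem (see \cite{cgt}) and the tensor complementarity problem (TCP). They call $\{\A,\B\}$ a ${\bf P}$ tensor pair when the equation $\A\xm=\B\ym$ has no nonzero solution with $x_iy_i\leq0$ for all $i$. Their main existence theorem says that, for a ${\bf P}$ tensor pair of even order, (\ref{htcp}) has a nonempty compact solution set for every $\q$. They also give an example showing that this fails in odd order.

The closest later work known to us is that of Sharma and Vetrivel \cite{sv}, who carry the degree approach over to the extended HTCP. One of their classes weakens the ${\bf P}$ property by testing only vectors with $\y\geq\0$. For two tensors we call it the class of ${\bf E}$ tensor pairs, and we claim no novelty for the solvability of even order ${\bf E}$ pairs. For the TCP, solvability is known for strictly semipositive tensors \cite{sq}, and for exceptionally regular and $P_0+R_0$ tensors \cite{whb}. A nonzero degree also gives solvability in the presence of lower order terms \cite{gow,pn}. As to the number of solutions, the TCP of a $P$ tensor may have several for certain $\q$ \cite{bhw}, but it has only one for every $\q>\0$.

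These results leave two questions. How much of the ${\bf P}$ property does the existence theorem need? How many solutions can the ${\bf P}$ property force?

For the first question, we attach to each pair a spectrum which, in even order, is empty exactly for ${\bf P}$ pairs. Theorem \ref{main} gives existence, compactness and a count of solutions as soon as one path avoids this spectrum. Theorem \ref{cones} then considers all hypotheses obtained by replacing ``$x_iy_i\leq0$'' with ``$(x_i,y_i)\in K_i$'', where $K_i$ is a smaller closed cone containing the two nonnegative half-axes. Such a hypothesis guarantees solvability \emph{if and only if} each $K_i$ contains a ray of every line of negative slope through the origin. The ${\bf P}$ and ${\bf E}$ properties in even order are two special cases. For the second question, we compute the degree of ${\bf E}$ and ${\bf P}$ pairs. For each fixed even $m$, Theorem \ref{growth} constructs ${\bf P}$ pairs with at least $(m-1)^{n-o(n)}$ solutions for \emph{almost every} $\q$, and shows that the degree of a ${\bf P}$ pair with $n\ge2$ never exceeds $(m-1)^{n-2}$.

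The paper is arranged as follows. Section 2 collects notation and facts about the degree. Subsection 3.1 reduces the HTCP to an equation in $\Rr$. Subsections 3.2 and 3.3 contain the existence theorem and the classification of coordinatewise hypotheses. Subsections 3.4 and 3.5 treat the degrees of ${\bf E}$ and ${\bf P}$ pairs.

\section{Preliminaries}
Our notation is as follows.
\begin{itemize}
\item[\rm(i)] $[n]=\{1,\dots,n\}$, $\e=(1,\dots,1)^t$, and $\e_1,\dots,\e_n$ is the standard basis of $\Rr$.
\item[\rm(ii)] $\x*\y$ and $\x\wedge\y$ are the componentwise product and minimum. We put $\x^+=\max\{\x,\0\}$, $\x^-=(-\x)^+$, $|\x|=\x^++\x^-$ and $\x^{[k]}=(x_1^k,\dots,x_n^k)^t$.
\item[\rm(iii)] $T(m,n)$ is the space of real tensors of order $m$ and dimension $n$, and $\I$ is the identity tensor. We always write $d=m-1$.
\item[\rm(iv)] A \emph{tensor map} is a map $\x\mapsto\A\xm$, that is, a polynomial map whose components are forms of degree $d$. The tensor map $\x\mapsto\x^{[d]}$ on $\R^s$ is denoted by $\iota_s$.
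\item[\rm(v)] A map $f:\Rr\to\Rr$ is \emph{homogeneous} if it is continuous and $f(\lambda\x)=\lambda^df(\x)$ for $\lambda\geq0$. It is \emph{nonsingular} if $\0$ is its only real zero. We put $(f\oplus g)(\x,\y)=(f(\x),g(\y))$.
\item[\rm(vi)] A \emph{cone} is a set closed under multiplication by nonnegative scalars. It need not be convex.
\item[\rm(vii)] $\Sol$ is the solution set of (\ref{htcp}).
\end{itemize}

\begin{definition}[\cite{ysp},\cite{sv}]\rm
Let $\A,\B\in T(m,n)$. The pair $\{\A,\B\}$ is
\begin{itemize}
\item[\rm(i)] an ${\bf R_0}$ tensor pair if $[\x\wedge\y=\0,\ \A\xm=\B\ym]\implies\x=\y=\0$;
\item[\rm(ii)] an ${\bf E}$ tensor pair if $[\y\geq\0,\ \x*\y\leq\0,\ \A\xm=\B\ym]\implies\x=\y=\0$;
\item[\rm(iii)] a ${\bf P}$ tensor pair if $[\x*\y\leq\0,\ \A\xm=\B\ym]\implies\x=\y=\0$.
\end{itemize}
\end{definition}
Clearly (iii)$\implies$(ii)$\implies$(i). Item (ii) is the $\mathbb{EHE}$ property of \cite[Definition 3.3]{sv} for two tensors.

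\subsection{Degree theory}
A nonsingular homogeneous map $f$ satisfies $\|f(\x)\|\geq c\|\x\|^d$ for some $c>0$, and so it is proper. Its Brouwer degree with respect to $\0$ is the same on all balls centred at the origin. We denote it by $\deg f$.

\subsubsection{Properties of the degree}
The following facts about nonsingular homogeneous maps are standard \cite{llo,mil}.
\begin{itemize}
\item[(D1)] The degree is constant along a continuous family of such maps. More generally, the degree on a ball is constant along any homotopy without zeros on its boundary.
\item[(D2)] $\deg(f\oplus g)=\deg f\,\deg g$, and $\deg(N\circ f\circ X)=\sgn\det(NX)\deg f$ for invertible matrices $N,X$. If $d$ is odd, then $\deg\iota_s=1$.
\item[(D3)] If $f$ is smooth with invertible derivative near each point of $f^{-1}(\q)$, then $f^{-1}(\q)$ is finite and $\deg f=\sum_{f(\x)=\q}\sgn\det f'(\x)$. In particular, $\deg f=0$ if $f$ is not surjective.
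\item[(D4)] (Borsuk) If $f$ is an odd map, then $\deg f$ is odd.
\item[(D5)] (Hopf) If $\deg f=0$, then the restriction of $f$ to the unit sphere extends to a continuous map on the unit ball without zeros.
\end{itemize}

For odd $d$, let $\Pi(d,r)$ be the middle coefficient of $(1+t+\dots+t^{d-1})^r$. It is the largest coefficient of this polynomial, and
\begin{equation}\label{pi}
\Pi(d,1)=1,\qquad \Pi(d,2)=d,\qquad d^{r-1}/r\leq\Pi(d,r)\leq d^{r-1}.
\end{equation}
The bound in the next theorem is due to Arnol'd, and its sharpness to Khovanskii.

\begin{theorem}[\cite{arn},\cite{kho}]\label{AK}
Let $d$ be odd and $r\geq1$. An integer $k$ is the degree of a nonsingular map $\R^r\to\R^r$ whose components are forms of degree $d$ if and only if $k$ is odd and $|k|\leq\Pi(d,r)$.
\end{theorem}

\section{Solutions of the horizontal tensor complementarity problem}
The substitution $\bu=\x-\y$, with inverse $(\x,\y)=(\bu^+,\bu^-)$, identifies $\Sol$ with the solution set of $\Phi(\bu)=\q$, where
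$$\Phi(\bu)=\A(\bu^+)^{m-1}-\B(\bu^-)^{m-1}.$$

\subsection{${\bf R_0}$ tensor pair}
The pair $\{\A,\B\}$ is an ${\bf R_0}$ tensor pair exactly when $\Phi$ is nonsingular. In that case we define its degree by
$$\delta(\A,\B)=\deg\Phi.$$
Up to sign, this is the HTCP-degree of \cite{ysp}, which is the degree of $(\x,\y)\mapsto(\x\wedge\y,\A\xm-\B\ym)$. To see this, pass to the variables $\w=\x\wedge\y$ and $\bu=\x-\y$, so that $\x=\w+\bu^+$ and $\y=\w+\bu^-$, and replace $\w$ by $t\w$, $0\le t\le1$, in the second component.

We record what this integer says about solutions. The arguments are standard; compare \cite{gow,pn}.

\begin{prop}\label{basic}
Let $\{\A,\B\}$ be an ${\bf R_0}$ tensor pair and $\delta=\delta(\A,\B)$.
\begin{itemize}
\item[\rm(i)] If $\delta\neq0$, then $\Phi+h$ has a nonempty compact zero set for every continuous $h:\Rr\to\Rr$ with $h(\bu)=o(\|\bu\|^d)$ at infinity.
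\item[\rm(ii)] If $\delta=0$, then $\Phi+h$ has no zero for some continuous $h$ with compact support.
\item[\rm(iii)] For all $\q$ outside a closed set of measure zero, $\Sol$ is finite, and its cardinality is at least $|\delta|$ and has the parity of $\delta$.
\end{itemize}
\end{prop}
\begin{proof}
(i): Since $\|\Phi(\bu)\|\geq c\|\bu\|^d$, one open ball contains the zeros of all maps $\Phi+th$, $0\leq t\leq1$. By (D1), $\Phi+h$ has degree $\delta$ on this ball. So its zero set is nonempty, closed and bounded.

(ii): Let $\widetilde\Phi$ equal $\Phi$ outside the unit ball, and equal the extension given by (D5) inside it. Take $h=\widetilde\Phi-\Phi$.

(iii): The map $\Phi$ is polynomial on each closed orthant. Let $Z$ consist of the coordinate hyperplanes together with the remaining points at which $\det\Phi'=0$. Then $Z$ is closed, and $\Phi(Z)$ is closed because $\Phi$ is proper. It has measure zero by Sard's theorem and because $\Phi$ is locally Lipschitz. For $\q\notin\Phi(Z)$, apply (D3).
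\end{proof}

Below, ``almost every $\q$'' means every $\q$ outside a closed set of measure zero.

\subsection{${\bf F}$ tensor pair}
Problem (\ref{htcp}) uses only the values of the two tensor maps on the nonnegative orthant. We may therefore continue them as odd maps, whatever the order. For $\A\in T(m,n)$ put
$$\widehat\A(\x)=\begin{cases}\A\xm&\text{if $m$ is even},\\ \A(\x^+)^{m-1}-\A(\x^-)^{m-1}&\text{if $m$ is odd}.\end{cases}$$
This map is homogeneous and odd, and it equals $\A\xm$ for $\x\geq\0$.

Let $\rho(t)=(1-t,-t)\in\R^2$. For $\alpha,\beta\in[0,1]^n$ and $\bu\in\Rr$, define $\x,\y\in\Rr$ by
\begin{equation}\label{xy}
(x_i,y_i)=\begin{cases}u_i\,\rho(\alpha_i)&\text{if }u_i\geq0,\\ u_i\,\rho(\beta_i)&\text{if }u_i\leq0,\end{cases}
\end{equation}
and put $\Phi_{\alpha,\beta}(\bu)=\widehat\A(\x)-\widehat\B(\y)$. This is continuous in $(\alpha,\beta,\bu)$ and homogeneous in $\bu$. Note that $\x-\y=\bu$, $\x*\y\leq\0$ and $\Phi_{\0,\e}=\Phi$.

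\begin{definition}\rm
The \emph{spectrum} $\Sigma(\A,\B)$ is the set of all $(\alpha,\beta)\in[0,1]^{2n}$ for which $\Phi_{\alpha,\beta}$ has a nonzero zero. We call $\{\A,\B\}$ an ${\bf F}$ \emph{tensor pair} if some path in $[0,1]^{2n}\setminus\Sigma(\A,\B)$ joins $(\0,\e)$ to a point of the form $(\gamma,\gamma)$.
\end{definition}

Every $(\x,\y)$ with $\x*\y\leq\0$ has the form (\ref{xy}). Hence a pair of even order is a ${\bf P}$ tensor pair if and only if its spectrum is empty, and it is then an ${\bf F}$ tensor pair.

The letter ${\bf F}$ refers to Fu\v{c}\'{\i}k. The idea of moving to the diagonal in the complement of a spectrum comes from the theory of jumping nonlinearities \cite{dan,fuc}. For its connection with the linear complementarity problem, see \cite{sva}.

\begin{theorem}\label{main}
Let $m\geq2$ and let $\{\A,\B\}$ be an ${\bf F}$ tensor pair in $T(m,n)$, with a path ending at $(\gamma,\gamma)$. Then the following hold.
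\begin{itemize}
\item[\rm(i)] $\{\A,\B\}$ is an ${\bf R_0}$ tensor pair, and $\delta(\A,\B)$ is odd. It equals the degree of $\bu\mapsto\widehat\A((\e-\gamma)*\bu)+\widehat\B(\gamma*\bu)$.
\item[\rm(ii)] $\Sol$ is nonempty and compact for every $\q\in\Rr$.
\item[\rm(iii)] For almost every $\q$, the number of solutions is finite, odd and at least $|\delta(\A,\B)|$.
\end{itemize}
\end{theorem}
\begin{proof}
All maps $\Phi_{\alpha,\beta}$ along the path are nonsingular, and the first one is $\Phi$. So the pair is ${\bf R_0}$, and $\delta(\A,\B)=\deg\Phi_{\gamma,\gamma}$ by (D1). At the endpoint, (\ref{xy}) reads $\x=(\e-\gamma)*\bu$, $\y=-\gamma*\bu$. Thus $\Phi_{\gamma,\gamma}$ is the map in (i). It is odd, so (D4) proves (i). Items (ii) and (iii) follow from Proposition \ref{basic}, with $h=-\q$ for (ii).
\end{proof}

The same hypothesis covers weighted problems, as studied for matrices in \cite{cgt}, and the extended HTCP of \cite{sv}.

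\begin{corollary}\label{ext}
Let $\{\A,\B\}$ be an ${\bf F}$ tensor pair and $\q\in\Rr$. Each of the following systems has a nonempty compact solution set.
\begin{itemize}
\item[\rm(i)] For any $\w\geq\0$ and any polynomial map $g:\R^{2n}\to\Rr$ of degree less than $d$:
$$\x,\y\geq\0,\qquad\x*\y=\w,\qquad\A\xm-\B\ym+g(\x,\y)=\q.$$
\item[\rm(ii)] For $\A_0=\A$, $\A_k=\B$, arbitrary $\A_1,\dots,\A_{k-1}\in T(m,n)$ and $\bc_1,\dots,\bc_{k-1}>\0$:
$$\A_0\x_0^{m-1}=\q+\sum_{j=1}^k\A_j\x_j^{m-1},\qquad\x_0\wedge\x_1=\0,$$
$$(\bc_j-\x_j)\wedge\x_{j+1}=\0\quad(j\in[k-1]).$$
\end{itemize}
\end{corollary}
\begin{proof}
(i): The first two conditions are equivalent to $\x=\bu^++\bv$ and $\y=\bu^-+\bv$, where $\bu=\x-\y$ and $v_i=\frac12\big(\sqrt{u_i^2+4w_i}-|u_i|\big)\in[0,\sqrt{w_i}]$.

(ii): Put $\bu=\x_0-\x_1-\dots-\x_k$ and $\p_j=\bc_1+\dots+\bc_{j-1}$. The complementarity conditions are equivalent to
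$$\x_0=\bu^+,\qquad\x_j=\bc_j\wedge(\bu^--\p_j)^+\ \ (j\in[k-1]),\qquad\x_k=(\bu^--\p_k)^+.$$
So $\x_1,\dots,\x_{k-1}$ and $\x_k-\bu^-$ are bounded continuous functions of $\bu$.

In both cases the remaining equation is $\Phi(\bu)+h(\bu)=\0$, with $h$ continuous and $h(\bu)=O(1+\|\bu\|^{d-1})$. Proposition \ref{basic}(i) applies.
\end{proof}

The $\mathbb{EHP}$ and $\mathbb{EHE}$ properties of \cite{sv} restrict all $k+1$ tensors, whereas item (ii) restricts only the first and the last.

Next we give two criteria that use one fixed path. For $m=2$ and $\A=\I$, the first is the classical $P_0+R_0$ condition \cite{ac}.

\begin{prop}\label{P0}
An ${\bf R_0}$ tensor pair $\{\A,\B\}$ is an ${\bf F}$ tensor pair in each of the following cases.
\begin{itemize}
\item[\rm(i)] $\widehat\A(D_1\bu)+\widehat\B(D_2\bu)\neq\0$ for all $\bu\neq\0$ and all diagonal matrices $D_1,D_2$ with positive diagonal entries.
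\item[\rm(ii)] $m$ is odd and $\{\A+\lambda\B,\B+\lambda\A\}$ is an ${\bf R_0}$ tensor pair for $0<\lambda\leq1$.
\end{itemize}
\end{prop}
\begin{proof}
Use the path $(t\e,(1-t)\e)$, $0\leq t\leq\frac12$, on which
\begin{equation}\label{straight}
\x=(1-t)\bu^+-t\bu^-,\qquad\y=(1-t)\bu^--t\bu^+.
\end{equation}
The ${\bf R_0}$ property handles $t=0$. For $t>0$ we have $\x=D_1\bu$ and $\y=-D_2\bu$ with diagonal entries in $\{t,1-t\}$, which proves (i). If $m$ is odd and $\lambda=(t/(1-t))^d$, then
$$\Phi_{t\e,(1-t)\e}(\bu)=(1-t)^d\big[(\A+\lambda\B)(\bu^+)^{m-1}-(\B+\lambda\A)(\bu^-)^{m-1}\big],$$
which proves (ii).
\end{proof}

\begin{example}\label{cube}\rm
Identify $\R^2$ with $\mathbb C$ and let $\ell(\x)=x_1+x_2+2{\rm i}(x_1-x_2)$. Define $\A=\B\in T(4,2)$ by $\A\x^3=\ell(\x)^3$. We show that the path (\ref{straight}) avoids the spectrum.

Suppose that $\ell(\x)^3=\ell(\y)^3$ with $\bu\neq\0$. Since $\ell(\x)\neq\ell(\y)$, factoring gives $3\ell(\x+\y)^2+\ell(\x-\y)^2=0$. As $\x+\y=(1-2t)|\bu|$, this means
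$$\ell(\bu)=\pm{\rm i}\sqrt3\,(1-2t)\,\ell(|\bu|).$$
If $u_1u_2\geq0$, then $\ell(|\bu|)=\pm\ell(\bu)\neq0$, which is impossible. Otherwise $\bu=\pm(a,-b)$ with $a,b>0$. The real inner product of $\ell(\bu)$ and $\ell(|\bu|)$ is $\pm5(a^2-b^2)$ and must vanish, so $a=b$. But then $|\ell(\bu)|=2|\ell(|\bu|)|$, a contradiction.

Thus $\{\A,\B\}$ is an ${\bf F}$ tensor pair and $|\delta(\A,\B)|=|\deg\ell^3|=3$. There are at least three solutions for almost every $\q$. By Theorem \ref{Edeg} below, the pair is neither ${\bf E}$ nor ${\bf P}$. Nor is it an ${\bf R}$ tensor pair in the sense of \cite{ysp}, since those are shown there to have degree $\pm1$.
\end{example}

The spectrum is closed, so the path of an ${\bf F}$ pair can be taken piecewise linear. Theorem \ref{main} then tests the equation $\widehat\A(\x)=\widehat\B(\y)$ on a semialgebraic cone of dimension at most $n+1$, while the ${\bf P}$ and ${\bf E}$ properties use cones of dimension $2n$. The dimension cannot be lowered further.

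\begin{prop}\label{dim}
Let $W\subseteq\R^{2n}$ be a semialgebraic cone of dimension at most $n$. There are $\A,\B\in T(m,n)$ such that $\widehat\A(\x)=\widehat\B(\y)$ has no nonzero solution in $W$, while ${\rm HTCP}(\A,\B,-\e)$ has no solution.
\end{prop}
\begin{proof}
For fixed $(\x,\y)\neq(\0,\0)$, the linear map $(\A,\B)\mapsto\widehat\A(\x)-\widehat\B(\y)$ is onto $\Rr$, so its kernel has codimension $n$. The unit vectors of $W$ form a set of dimension at most $n-1$. Hence the pairs with a nonzero solution in $W$ form a semialgebraic set of positive codimension. Choose a pair outside this set and so close to $\{\I,-\I\}$ that $\langle\e,\Phi(\bu)\rangle>0$ on the unit sphere. Then $\Phi$ omits the value $-\e$.
\end{proof}

\subsection{${\bf K}$ tensor pair}
In even order, the ${\bf R_0}$ and ${\bf P}$ properties differ only in the planar cone in which each $(x_i,y_i)$ is required to lie. The two cones are
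$$K_{\min}=\{(a,b):\min\{a,b\}=0\},\qquad K_{\max}=\{(a,b):ab\leq0\}.$$
The second guarantees solvability and the first does not. We now decide all closed cones in between.

\begin{definition}\rm
Let ${\bf K}=(K_1,\dots,K_n)$, where each $K_i$ is a closed cone with $K_{\min}\subseteq K_i\subseteq K_{\max}$. We call $\{\A,\B\}$ a ${\bf K}$ \emph{tensor pair} if
$$[(x_i,y_i)\in K_i\text{ for all }i\in[n],\ \ \widehat\A(\x)=\widehat\B(\y)]\implies\x=\y=\0.$$
\end{definition}

\begin{theorem}\label{cones}
Fix $m\geq2$, $n\geq1$ and ${\bf K}$ as above. The following are equivalent.
\begin{itemize}
\item[\rm(i)] $K_i\cup(-K_i)=K_{\max}$ for every $i\in[n]$.
\item[\rm(ii)] Every ${\bf K}$ tensor pair in $T(m,n)$ is an ${\bf F}$ tensor pair.
\item[\rm(iii)] For every ${\bf K}$ tensor pair in $T(m,n)$ and every $\q$, the set $\Sol$ is nonempty and compact.
\end{itemize}
\end{theorem}
\begin{proof}
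(i)$\implies$(ii): Put
$$L_i=\{t\in[0,1]:\rho(t)\in K_i\},\qquad U_i=\{t\in[0,1]:-\rho(t)\in K_i\}.$$
These sets are closed and cover $[0,1]$, and $0\in L_i$, $1\in U_i$. Let $\gamma_i\geq0$ be the largest number with $[0,\gamma_i]\subseteq L_i$, and let $\eta_i\leq1$ be the smallest number with $[\eta_i,1]\subseteq U_i$. Either $\gamma_i=1$, or $\gamma_i$ is a limit of points of $[0,1]\setminus L_i\subseteq U_i$. In both cases $\gamma_i\in U_i$. In the same way $\eta_i\in L_i$. Therefore
\begin{equation}\label{lines}
K_i\text{ contains the whole lines }\R\rho(\gamma_i)\text{ and }\R\rho(\eta_i).
\end{equation}

Let $\{\A,\B\}$ be a ${\bf K}$ tensor pair. We build the path in two stages. First follow the segment from $(\0,\e)$ to $(\gamma,\eta)$. On it $\alpha_i\in L_i$ and $\beta_i\in U_i$, so (\ref{xy}) gives $(x_i,y_i)\in K_i$ for all $i$. Hence $\Phi_{\alpha,\beta}(\bu)=\0$ forces $\bu=\x-\y=\0$.

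Now keep $\alpha=\gamma$ and, for $k=1,\dots,n$ in turn, move the single coordinate $\beta_k$ from $\eta_k$ to $\gamma_k$. Suppose that $\Phi_{\alpha,\beta}(\bu)=\0$ at some moment while $\beta_k$ is moving. By (i), there is a sign $\epsilon=\pm1$ with $\epsilon(x_k,y_k)\in K_k$. For $i\neq k$, both $\alpha_i$ and $\beta_i$ belong to $\{\gamma_i,\eta_i\}$, so $\epsilon(x_i,y_i)\in K_i$ by (\ref{lines}). Since $\widehat\A$ and $\widehat\B$ are odd, $\widehat\A(\epsilon\x)=\widehat\B(\epsilon\y)$. Thus $\x=\y=\0$ and $\bu=\0$. The path reaches $(\gamma,\gamma)$ without meeting the spectrum.

(ii)$\implies$(iii): This is Theorem \ref{main}.

(iii)$\implies$(i): Suppose that (i) fails at the index $k$. Since $K_k\cup(-K_k)$ contains both axes, there is $c>0$ such that the line $b=-ca$ meets $K_k$ only at the origin. Obtain $\A$ and $\B$ from $\I$ by changing the $k$th diagonal entry to $c^d$ and $-1$, respectively. Then $\widehat\A(\x)=\widehat\B(\y)$ means that $y_k=-cx_k$ and $y_i=x_i$ for $i\neq k$. So $\{\A,\B\}$ is a ${\bf K}$ tensor pair. However, $(\A\xm-\B\ym)_k=c^dx_k^d+y_k^d\geq0$ for $\x,\y\geq\0$, and there is no solution for $\q=-\e_k$.
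\end{proof}

For instance, (i) holds for
$$K_i=\{(a,b):ab\leq0,\ t_ia+(1-t_i)b\geq0\}$$
with arbitrary $t_1,\dots,t_n\in[0,1]$. The choice $t_1=\dots=t_n=0$ gives the ${\bf E}$ pairs when $m$ is even. In every order it covers $\{\I,\B\}$ with $\B$ strictly semipositive, which is the case treated in \cite{sq}. Other choices give new pairs.

\begin{example}\rm
Let $n=4$, let $m\geq2$ be arbitrary, and let every $K_i$ be $\{(a,b):ab\leq0,\ a+b\geq0\}$. Put
$$M=\begin{bmatrix}-2&4\\4&-2\end{bmatrix},\qquad\A\xm=(I\oplus M)\x^{[d]},\qquad\B\ym=(M\oplus I)\y^{[d]}.$$
Applying $t\mapsto\sgn(t)|t|^d$ to every coordinate preserves $K_i$ and all signs, so we may compute with $d=1$.

In the first two coordinates the equation is $\x=M\y$. The inequality $\x+\y\geq\0$ gives $4y_2\geq y_1$ and $4y_1\geq y_2$, so either $y_1=y_2=0$ or $y_1,y_2>0$. In the second case $x_1,x_2\leq0$, which contradicts $x_1+x_2=2(y_1+y_2)$. The last two coordinates are symmetric. So $\{\A,\B\}$ is a ${\bf K}$ tensor pair.

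The solution $\y=\e_1$, $\x=(-2,4,0,0)^t$ shows that it is not an ${\bf E}$ pair. By symmetry, neither is $\{\B,\A\}$. The solution $\y=\e_1-\e_2$, $\x=-6\y$ shows that condition (i) of Proposition \ref{P0} also fails.
\end{example}

\subsection{${\bf E}$ tensor pair}
We turn to the size of the lower bound in Theorem \ref{main}(iii). For ${\bf E}$ tensor pairs, all possible degrees can be listed.

\begin{theorem}\label{Edeg}
Let $\{\A,\B\}$ be an ${\bf E}$ tensor pair in $T(m,n)$ and let $g(\x)=\A\xm$. Then $g$ is nonsingular and $\delta(\A,\B)=\deg g$. Moreover:
\begin{itemize}
\item[\rm(i)] If $m$ is odd, then $\delta(\A,\B)=0$.
\item[\rm(ii)] If $m$ is even and $n\geq2$, then $\delta(\A,\B)$ is odd and $|\delta(\A,\B)|\leq\Pi(d,n-1)$. Every such integer is the degree of some ${\bf E}$ tensor pair in $T(m,n)$.
\end{itemize}
\end{theorem}
\begin{proof}
For $0\leq t\leq1$, the vectors $\x=\bu^+-t\bu^-$ and $\y=(1-t)\bu^-$ satisfy $\y\geq\0$, $\x*\y\leq\0$ and $\x-\y=\bu$. So the maps $\bu\mapsto\A\xm-\B\ym$ are nonsingular. They join $\Phi$ to $g$, which proves the first assertion.

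Let $\bb=\B\e_n^{m-1}$. The ${\bf E}$ property with $\y=\lambda^{1/d}\e_n$ gives
\begin{equation}\label{half}
[g(\x)=\lambda\bb,\ \lambda>0]\implies x_n>0.
\end{equation}
In particular $\bb\neq\0$.

(i): Here $g(-\x)=g(\x)$, so (\ref{half}) shows that $g$ omits the value $\bb$. By (D3), $\deg g=0$.

(ii): Choose a matrix $N$ with $\det N>0$ and $N\bb=\e_n$. Write $Ng=(\bar g,g_n)$ and $\x=(\bar\x,x_n)$, where $\bar g$ and $\bar\x$ have $n-1$ components. If $\x\neq\0$ and $\bar g(\x)=\0$, then $g_n(\x)\neq0$, and (\ref{half}) applied to $\x$ or $-\x$ gives $x_ng_n(\x)>0$. It follows that $f(\bar\x)=\bar g(\bar\x,0)$ is a nonsingular tensor map on $\R^{n-1}$, and that the maps
$$\big(\bar g(\x),\,(1-t)g_n(\x)+tx_n^d\big),\qquad\big(\bar g(\bar\x,(1-t)x_n),\,x_n^d\big)\qquad(0\leq t\leq1)$$
are nonsingular. Together they join $Ng$ to $f\oplus\iota_1$. Hence $\deg g=\deg f$, and Theorem \ref{AK} gives the stated restrictions.

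Conversely, let $f$ be any nonsingular tensor map on $\R^{n-1}$, and put
$$\A\xm=\big(f(x_1-x_n,\dots,x_{n-1}-x_n),\,x_n^d\big),\qquad\B\ym=\langle\e,\y\rangle^d\e_n.$$
Then $\A\xm=\B\ym$ forces $\x=\langle\e,\y\rangle\e$. Together with $\y\geq\0$ and $\x*\y\leq\0$, this gives $\x=\y=\0$. So we have an ${\bf E}$ tensor pair, and its degree is $\deg f$ by (D2). Theorem \ref{AK} completes the proof.
\end{proof}

By Proposition \ref{basic} and (D4), the parity assumption of \cite{ysp} is therefore necessary for every single ${\bf P}$ pair, once perturbations are admitted.

\begin{corollary}
Let $\{\A,\B\}$ be a ${\bf P}$ tensor pair, or more generally an ${\bf E}$ tensor pair. Then $m$ is even if and only if $\Phi+h$ has a zero for every bounded continuous $h:\Rr\to\Rr$.
\end{corollary}

\subsection{${\bf P}$ tensor pair}
In this subsection $m$ is even. A ${\bf P}$ pair of matrices has degree $\pm1$, and by Theorem \ref{Edeg} so does every ${\bf P}$ pair with $\A=\I$ or with $n\leq2$. We show that general ${\bf P}$ pairs can have much larger degree.

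The construction uses a small part of the cone $\{\x*\y\leq\0\}$. Let $W_n$ be the set of all $(\ba,\bb)\in\Rr\times\Rr$ for which there is $k\in[n]$ with
$$a_i=0\ \ (i<k),\qquad a_kb_k\leq0,\qquad b_i=0\ \ (i>k).$$
It contains all pairs $(\ba,\0)$ and $(\0,\bb)$.

\begin{definition}\rm
A tensor map $g$ on $\Rr$ is \emph{sequential} if there are $n\times n$ matrices $S,T$ such that
\begin{equation}\label{seq}
[g(\bu)=g(\bv),\ (S\bu,T\bv)\in W_n]\implies\bu=\bv=\0.
\end{equation}
\end{definition}
Taking $\bv=\0$ shows that such a map is nonsingular. Taking $\bv=\bu$ in the kernel of $S$ or of $T$ shows that $S$ and $T$ are invertible.

For matrices, testing on $W_n$ amounts to checking only the leading principal minors. The next lemma recovers the full ${\bf P}$ property by separating scales, a device in the spirit of Fisher and Fuller \cite{ff}.

\begin{lemma}\label{vander}
If $g$ is sequential, then there are invertible matrices $X,Y$ such that $\A\xm=g(X\x)$ and $\B\ym=g(Y\y)$ define a ${\bf P}$ tensor pair. It satisfies $|\delta(\A,\B)|=|\deg g|$.
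\end{lemma}
\begin{proof}
For $\varepsilon>0$ put $t_l=\varepsilon l$, and let $V=(t_l^{\,i-1})_{i,l\in[n]}$ be the Vandermonde matrix. We claim that $X=S^{-1}(V^t)^{-1}$ and $Y=T^{-1}V$ work for small $\varepsilon$.

If not, then along a sequence $\varepsilon\to0$ there are nonzero pairs $(\x,\y)$ with $\x*\y\leq\0$ for which $\ba=(V^t)^{-1}\x$ and $\bb=V\y$ satisfy, after scaling,
\begin{equation}\label{ab}
g(S^{-1}\ba)=g(T^{-1}\bb),\qquad\|\ba\|^2+\|\bb\|^2=1.
\end{equation}
The matrix $C=V\diag(t_1,\dots,t_n)V^{-1}$ is the companion matrix of $\prod_l(t-t_l)$. As $\varepsilon\to0$, it tends to the shift $(b_1,\dots,b_n)\mapsto(b_2,\dots,b_n,0)$. For $j\geq0$ we have
$$\langle\ba,C^j\bb\rangle=\sum_{l=1}^nt_l^jx_ly_l.$$
All products $x_ly_l$ are nonpositive. Hence $\langle\ba,\bb\rangle\leq0$ and
$$|\langle\ba,C^j\bb\rangle|\leq(n\varepsilon)^j|\langle\ba,\bb\rangle|\leq(n\varepsilon)^j.$$
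Pass to a convergent subsequence, and denote the limit again by $(\ba,\bb)$. It satisfies (\ref{ab}) and
$$\langle\ba,\bb\rangle\leq0,\qquad\sum_{i=1}^{n-j}a_ib_{i+j}=0\quad(1\leq j<n).$$

We show that $(\ba,\bb)\in W_n$. This is clear if $\ba=\0$ or $\bb=\0$. Otherwise let $k$ be the first index with $a_k\neq0$, and let $k'$ be the last index with $b_{k'}\neq0$. If $k'>k$, the sum with $j=k'-k$ equals $a_kb_{k'}\neq0$, which is impossible. So $k'\leq k$, and $a_kb_k=\langle\ba,\bb\rangle\leq0$. Thus $(\ba,\bb)\in W_n$, and (\ref{ab}) contradicts (\ref{seq}).

The value of the degree follows from Theorem \ref{Edeg} and (D2).
\end{proof}

Every nonsingular tensor map becomes sequential after auxiliary variables are added.

\begin{lemma}\label{stab}
Let $f$ be a nonsingular tensor map on $\R^r$.
\begin{itemize}
\item[\rm(i)] There is $s$ such that $f\oplus\iota_s$ is sequential.
\item[\rm(ii)] If $r=2$ and $f(z)=z^k|z|^{d-k}$ on $\mathbb C$, where $k$ is odd and $1\leq k\leq d$, then $f\oplus\iota_1$ is sequential.
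\end{itemize}
\end{lemma}
\begin{proof}
Let $\mathcal D$ be the set of $N\times N$ matrices $\diag(0,\dots,0,\theta,1,\dots,1)$, with $\theta\in[0,1]$ in any position. We first show that $f\oplus\iota_{N-r}$ is sequential whenever some $r\times N$ matrix $Q$ with orthonormal rows satisfies
\begin{equation}\label{frame}
f(H\p)\neq f(H\p-\p)\quad\text{for all }\p\neq\0\text{ and all }H=QDQ^t,\ D\in\mathcal D.
\end{equation}
Let $O$ be an orthogonal matrix whose first $r$ rows form $Q$, and take $S=T=O^t$. Two points with the same image under $f\oplus\iota_{N-r}$ have the form $(\bu,\sigma)$ and $(\bv,\sigma)$ with $f(\bu)=f(\bv)$. Put $\ba=O^t(\bu,\sigma)$, $\bb=O^t(\bv,\sigma)$ and $\p=\bu-\bv$, so that $\ba-\bb=Q^t\p$. If $(\ba,\bb)\in W_N$, then $\ba=D(\ba-\bb)$ for some $D\in\mathcal D$. Hence $\bu=Q\ba=H\p$ and $\bv=H\p-\p$. Now (\ref{frame}) gives $\p=\0$, and so $\ba=\bb=\0$, as required.

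(i): Take $N=\nu r$ and $Q=\nu^{-1/2}[I\ I\ \cdots\ I]$. Every $H$ is then diagonal, with entries in $[0,1]$ that differ by at most $1/\nu$. For $\tau\in[0,1]$ and $\|\p\|=1$, the vectors
$$f(\tau\p)-f(\tau\p-\p)=\big(\tau^d+(1-\tau)^d\big)f(\p)$$
stay away from $\0$. By uniform continuity and homogeneity, (\ref{frame}) holds for large $\nu$.

(ii): Take
$$Q=\begin{bmatrix}1/\sqrt2&0&1/\sqrt2\\0&1&0\end{bmatrix}.$$
Then $H=\diag(h_1,h_2)$, where $(h_1,h_2)$ is $(\theta/2,0)$, $(1/2,\theta)$ or $((1+\theta)/2,1)$. In each case $(1-2h_1)(1-2h_2)\geq0$. If $f(H\p)=f(H\p-\p)$, then $H\p=R(H\p-\p)$, where $R$ is the rotation through a multiple $\varphi$ of $2\pi/k$. A direct computation gives
$$\det\big(H+R(I-H)\big)=\frac{1+\cos\varphi}{2}+\frac{1-\cos\varphi}{2}(1-2h_1)(1-2h_2).$$
Since $k$ is odd, $\cos\varphi>-1$. So the determinant is positive and $\p=\0$.
\end{proof}

In Lemma \ref{stab}(i), $s$ may be far larger than $r$, and the auxiliary variables contribute nothing to the degree. The next lemma removes this loss: $l^2$ copies of $f$ need only $O(l)$ auxiliary variables. The copies are arranged in $l$ rows. Each row is linked in series, so that it acts like a single copy, and all rows use the same linking variables.

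\begin{lemma}\label{share}
Let $f$ be a tensor map on $\R^r$ such that $f\oplus\iota_s$ is sequential. For every $l\geq2$, the map $g=f^{\oplus l^2}\oplus\iota_{(l-1)r+ls}$ is sequential.
\end{lemma}
\begin{proof}
Let $S,T$ be the matrices belonging to $f\oplus\iota_s$. Write two points of the domain of $g$ as
$$\bu=(\bu_{pj};\,\xi_i;\,\sigma_p),\qquad\bv=(\bv_{pj};\,\xi'_i;\,\sigma'_p)\qquad(p,j\in[l],\ i\in[l-1]),$$
where $\bu_{pj},\bv_{pj},\xi_i,\xi'_i\in\R^r$ and $\sigma_p,\sigma'_p\in\R^s$. By \emph{row} $p$ we mean the variables $\bu_{pj},\bv_{pj}$ $(j\in[l])$ and $\sigma_p,\sigma'_p$. Put $\bu_{l+1,j}=\bv_{0,j}=\0$ and $\xi_0=\xi_l=\0$.

We define $\ba$, linear in $\bu$, and $\bb$, linear in $\bv$, by listing their blocks in pairs:
\begin{align*}
\Gamma_{pj}&=\big(\xi_j-\bu_{pj},\ \ \xi'_j-\bv_{p-1,j+1}\big)&&(p\in[l+1],\ j\in[l-1]),\\
\Lambda_p&=\big(S(\bu_{pl},\sigma_p),\ \ T(\bv_{p1},\sigma'_p)\big)&&(p\in[l]).
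\end{align*}
The blocks are ordered as
$$\Gamma_{11},\dots,\Gamma_{1,l-1},\ \Lambda_1,\ \Gamma_{21},\dots,\Gamma_{2,l-1},\ \Lambda_2,\ \dots,\ \Lambda_l,\ \Gamma_{l+1,1},\dots,\Gamma_{l+1,l-1}.$$
Each of $\ba,\bb$ has $(l^2-1)r+l(r+s)=l^2r+(l-1)r+ls$ entries. This is the dimension $n$ of the domain of $g$.

Suppose that $g(\bu)=g(\bv)$ and $(\ba,\bb)\in W_n$. The first condition gives $\xi_i=\xi'_i$, $\sigma_p=\sigma'_p$ and $f(\bu_{pj})=f(\bv_{pj})$. Since $f$ is nonsingular,
\begin{equation}\label{zero}
\bu_{pj}=\0\iff\bv_{pj}=\0\qquad(p,j\in[l]).
\end{equation}
The second condition singles out an \emph{active} block, which lies in $W_r$ or $W_{r+s}$. The first components of all earlier blocks vanish, and so do the second components of all later blocks. As $S$ and $T$ are invertible, we obtain for $p\in[l]$:
\begin{align}
\Lambda_p\text{ is earlier}&\implies\sigma_p=\0\text{ and }\bu_{pi}=\xi_i\text{ for all }i\in[l],\label{early}\\
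\Lambda_p\text{ is later}&\implies\sigma_p=\0\text{ and }\bv_{pi}=\xi_{i-1}\text{ for all }i\in[l].\label{late}
\end{align}
By (\ref{zero}), all these rows vanish once all $\xi_i$ do. It remains to show that the $\xi_i$ vanish, and that row $p$ vanishes when $\Lambda_p$ is active.

{\it Case 1: $\Lambda_p$ is active.} The blocks $\Gamma_{pj}$ are earlier and the blocks $\Gamma_{p+1,j}$ are later. So $\bu_{pj}=\xi_j=\bv_{p,j+1}$ for $j\in[l-1]$, and therefore
$$f(\bv_{p1})=f(\bu_{p1})=f(\bv_{p2})=\dots=f(\bv_{pl})=f(\bu_{pl}).$$
Thus $(\bu_{pl},\sigma_p)$ and $(\bv_{p1},\sigma_p)$ have the same image under $f\oplus\iota_s$. Since $\Lambda_p\in W_{r+s}$, both points are zero. Then all values in the display are zero, so row $p$ and all $\xi_i$ vanish.

{\it Case 2: $\Gamma_{pj}$ is active.} The earlier blocks give $\xi_i=\bu_{pi}$ for $1\leq i<j$. We claim that
$$\xi_1=\dots=\xi_{j-1}=\0,\qquad\bu_{pj}=\0.$$
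For $p=l+1$ this holds by our convention. For $p\leq l$, the block $\Lambda_p$ is later. By (\ref{late}) and (\ref{zero}), $\xi_{i-1}=\0$ implies $\bu_{pi}=\0$. The claim follows by induction, starting from $\xi_0=\0$.

The later blocks give $\xi_i=\bv_{p-1,i+1}$ for $j<i<l$. We claim that
$$\xi_{j+1}=\dots=\xi_{l-1}=\0,\qquad\bv_{p-1,j+1}=\0.$$
For $p=1$ this holds by our convention. For $p\geq2$, the block $\Lambda_{p-1}$ is earlier. By (\ref{early}) and (\ref{zero}), $\xi_{i+1}=\0$ implies $\bv_{p-1,i+1}=\0$. The claim follows by downward induction, starting from $\xi_l=\0$.

The active block is now $(\xi_j,\xi_j)$. It lies in $W_r$, so $\xi_j=\0$ as well.

In both cases $\bu=\bv=\0$.
\end{proof}

Let $\Delta(m,n)$ be the largest value of $|\delta(\A,\B)|$ over all ${\bf P}$ tensor pairs in $T(m,n)$.

\begin{theorem}\label{growth}
Let $m$ be even.
\begin{itemize}
\item[\rm(i)] The degrees of the ${\bf P}$ tensor pairs in $T(m,3)$ are exactly the odd integers $k$ with $|k|\leq m-1$.
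\item[\rm(ii)] $(m-1)^{\lfloor n/3\rfloor}\leq\Delta(m,n)\leq(m-1)^{n-2}$ for all $n\geq2$.
\item[\rm(iii)] $\lim_{n\to\infty}\Delta(m,n)^{1/n}=m-1$.
\end{itemize}
In particular, for fixed $m$ there are ${\bf P}$ tensor pairs in $T(m,n)$ whose {\rm HTCP} has at least $(m-1)^{n-o(n)}$ solutions for almost every $\q$.
\end{theorem}
\begin{proof}
All upper bounds, and the parity in (i), follow from Theorem \ref{Edeg} and (\ref{pi}).

(i): The map in Lemma \ref{stab}(ii) has degree $k$. So Lemma \ref{vander} gives a ${\bf P}$ pair in $T(m,3)$ of degree $k$ or $-k$. Multiplying the first components of both tensor maps by $-1$ preserves the ${\bf P}$ property and reverses the sign of the degree.

(ii): A direct sum of ${\bf P}$ pairs is a ${\bf P}$ pair, and the degrees multiply by (D2). Take $\lfloor n/3\rfloor$ copies of a pair of degree $m-1$ from (i), and use $\{\I,\I\}$ in the remaining coordinates.

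(iii): Fix $r$. By Theorem \ref{AK}, there is a nonsingular tensor map $f$ on $\R^r$ with $\deg f=\Pi(d,r)$. Choose $s$ by Lemma \ref{stab}(i). For large $n$, let $l$ be the largest integer with $l^2r+(l-1)r+ls\leq n$. Then $l^2/n\to1/r$ as $n\to\infty$. Lemmas \ref{share} and \ref{vander}, with $\{\I,\I\}$ in the remaining coordinates, give $\Delta(m,n)\geq\Pi(d,r)^{l^2}$. By (\ref{pi}),
$$\liminf_{n\to\infty}\Delta(m,n)^{1/n}\geq\Pi(d,r)^{1/r}\geq d\,(rd)^{-1/r}.$$
Letting $r\to\infty$ proves (iii). The last assertion follows from Theorem \ref{main}(iii).
\end{proof}

\section{Conclusion}
We extended the existence theorem for even order ${\bf P}$ tensor pairs to ${\bf F}$ tensor pairs of any order, and added a parity statement and a lower bound for the number of solutions. Among closed coordinatewise hypotheses between ${\bf R_0}$ and ${\bf P}$, those with $K_i\cup(-K_i)=K_{\max}$ are exactly the ones that guarantee solvability. We found all degrees of ${\bf E}$ pairs, all degrees of ${\bf P}$ pairs of odd order or of dimension at most three, and the exponential growth rate of $\Delta(m,n)$. We have not determined the exact value of $\Delta(m,n)$ for even $m\geq4$ and $n\geq4$.

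\end{document}
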